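# Universal Doob–Meyer–Mertens Decompositions for Equivalent Models: A Criterion, Infinitely Many Assets, and a Dichotomy for Filtrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P$ be a class of equivalent probability measures on a filtered space with finite horizon, the usual conditions and a trivial initial $\sigma$-field. We ask when every non-negative $\mathcal P$-supermartingale family indexed by stopping times is a common local martingale minus an increasing process. We give a necessary and sufficient condition, with no convexity, pasting or compactness assumption on $\mathcal P$. We then take for $\mathcal P$ the set, assumed non-empty, of equivalent local martingale measures of an arbitrary collection of assets, possibly uncountable and with unbounded jumps. We prove an optional decomposition whose hedge is an Émery limit of finite portfolios and a supermartingale under every model. The hedge can be chosen to be a common local martingale in every such market if and only if the filtration branches into finitely many outcomes at each stopping time. In every other filtration, some market contains a digital option that is worth at most $\varepsilon$ under every model but costs $1$ to superhedge by a non-negative common local martingale. A Lévy filtration is of the first kind exactly when its Lévy measure is purely atomic with masses bounded away from zero.

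## 1. Introduction

An agent who must choose when to stop, and who is unsure of the law of her reward, works with a class $\mathcal P$ of plausible models. The seller of an American option in an incomplete market is in this position. The relevant value at a stopping time $v$ is
$$R(v)=\operatorname*{ess\,sup}_{P\in\mathcal P}\ \operatorname*{ess\,sup}_{\tau\ge v}E^P[Y(\tau)\mid\mathcal F_v].\tag{1.1}$$
Arharas, Bouhadou, Hilbert and Ouknine [2] study (1.1) for equivalent models. Following Kobylanski and Quenez [19], they let the reward be a family of random variables indexed by stopping times, so that no right-continuity is needed. Their treatment of optimal models rests on a *universal* Doob–Meyer–Mertens decomposition
$$R(\tau)=M_\tau-C_\tau,\tag{1.2}$$
where $M$ is a martingale under all models at once and $C$ is increasing. They assume that the stochastic logarithms of the densities form a stable subspace. The jumps of such a logarithm exceed $-1$, and a subspace contains all multiples of its elements, so this assumption admits only continuous densities. It leaves open for which classes (1.2) holds.

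The main known cases are optional decomposition theorems. For the martingale measures of finitely many assets, they are due to El Karoui and Quenez [12], Kramkov [20], and Föllmer and Kabanov [13]. Versions without right-continuity were obtained by Bouhadou, Fakhouri and Ouknine [4] and by Abdelghani [1]. Karatzas and Kardaras [17] treat continuous assets in a general filtration, and Kardaras [18] treats arbitrary collections of continuous assets. For infinitely many assets with jumps, limits of finite portfolios have been used to obtain superreplication duality for European claims [6] and a fundamental theorem of asset pricing [5]. Such limits need not be local martingales [7]. Delbaen [8] describes sets of risk-neutral measures in continuous filtrations, and Gonchar [15] studies (1.2) for convex classes in discrete time.

In this paper we prove three results. They concern non-negative families and equivalent models, in the setting of Section 2.

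1. **Arbitrary classes (Theorems 3.1 and 3.2).** Every $\mathcal P$-supermartingale family is a *maximal* $\mathcal P$-supermartingale minus an increasing process. A supermartingale is maximal exactly when its expected drifts are summable along a *covering* sequence of predictable mixtures of models. This gives a necessary and sufficient condition for (1.2), with $M$ a common local martingale.

2. **Arbitrary markets (Theorems 4.1 and 4.2).** The optional decomposition holds for every collection of assets that has an equivalent local martingale measure. The hedge is an Émery limit of finite portfolios and a common supermartingale. It is a common local martingale if the jumps of the assets have finite rank at each stopping time, or if the filtration branches finitely at each stopping time.

3. **A dichotomy (Theorem 5.2).** Finite branching is also necessary for (1.2) to hold in every market. It is equivalent to the validity, in every market, of superhedging duality with local martingale hedges. It is also equivalent to the validity, in every market and for bounded rewards, of the principle that all models are optimal as soon as one is.

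For an illustration, take the filtration of independent Poisson processes with rates $\lambda_1,\lambda_2,\dots>0$. If $\inf_k\lambda_k>0$, then (1.2) holds in every market, although infinitely many assets may jump together. If $\inf_k\lambda_k=0$, there is a market in which even the formula for the superhedging price fails for local martingale hedges. The filtration of Merton's jump diffusion falls in the second case (Corollary 5.1).

Several ingredients have known origins. Maximal elements are used in [9, 20], and hedges appear as Lagrange multipliers in [13]. The first step in the proof of Theorem 3.1 is the upper variation construction of Föllmer and Kramkov [14]. Our branching condition is finiteness, at stopping times, of the conditional multiplicity studied in [3]. The new tool is the covering sequence. It replaces the single martingale measure that certifies maximality in [9] when there are finitely many assets.

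The paper is organized as follows. Section 2 describes the setting. Section 3 characterizes maximal supermartingales and derives the criterion. Section 4 constructs hedges. Section 5 returns to (1.1) and proves the dichotomy.

## 2. Setting and problem description

Let $(\Omega,\mathcal F,\mathbb F=(\mathcal F_t)_{0\le t\le T},Q)$ satisfy the usual conditions, with $T<\infty$, $\mathcal F=\mathcal F_T$ and $\mathcal F_0$ trivial. Let $\mathcal S$ be the set of stopping times with values in $[0,T]$. Let $\mathcal P$ be a non-empty set of probability measures equivalent to $Q$, called *models*. We use the following conventions.

- Local martingales and semimartingales are right-continuous with left limits (RCLL). Localizing sequences $(\rho_k)\subset\mathcal S$ satisfy $Q(\rho_k=T)\to1$.
- An *increasing process* is optional, non-decreasing and null at $0$. It need not be right-continuous. We write $B\preceq B'$ if $B'-B$ is non-decreasing.
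- $h\cdot X$ is the stochastic or Stieltjes integral, $V^p$ is the compensator of $V$, and $\mathcal E$ is the stochastic exponential.
- $\mathbf H^1$ is the space of martingales $N$ null at $0$ with $\|N\|_{\mathbf H^1}=E\big[[N,N]_T^{1/2}\big]<\infty$.

**Definition 2.1.** A family $(S(\tau),\tau\in\mathcal S)$ is *admissible* if each $S(\tau)$ is non-negative and $\mathcal F_\tau$-measurable, and $S(\sigma)=S(\tau)$ a.s. on $\{\sigma=\tau\}$. It is a *$\mathcal P$-supermartingale family* if moreover $S(0)<\infty$ and $E^P[S(\tau)\mid\mathcal F_\sigma]\le S(\sigma)$ for all $\sigma\le\tau$ and $P\in\mathcal P$. A *$\mathcal P$-supermartingale* is a non-negative RCLL process that is a supermartingale under every model.

**Definition 2.2.** The class $\mathcal P$ has the *universal decomposition property* if every $\mathcal P$-supermartingale family can be written
$$S(\tau)=M_\tau-C_\tau\quad\text{a.s.},\qquad \tau\in\mathcal S,$$
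where $M$ is a local martingale under every model and $C$ is an increasing process.

**Remark 2.1.** Here $M\ge C\ge0$, so $E^P[C_T]\le S(0)$. If $S$ is bounded by $b$, then $M\le b+C_T$, and $M$ is a true martingale under every model. The process $C$ carries the right jumps of $S$, so it cannot in general be right-continuous.

**Definition 2.3.** A *market* is any set $\mathcal X$ of real RCLL adapted processes for which
$$\mathcal M(\mathcal X)=\{P\sim Q:\ \text{every }X\in\mathcal X\text{ is a }P\text{-local martingale}\}$$
is non-empty. Let $\mathcal G$ be the space of finite sums $\sum_jh^j\cdot X^j$, with $X^j\in\mathcal X$ and $h^j$ bounded and predictable. Let $\overline{\mathcal G}$ be its closure, among semimartingales null at $0$, for the Émery distance
$$d(W,W')=\sup_{h\text{ predictable},\,|h|\le1}E\Big[1\wedge\sup_t|(h\cdot(W-W'))_t|\Big].$$
This closure does not change under an equivalent change of measure.

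**Definition 2.4.** The filtration is *finitely splitting* if, for every $\tau\in\mathcal S$ and every sequence of disjoint events $B_n\in\mathcal F_\tau$, almost surely only finitely many of the variables $Q(B_n\mid\mathcal F_{\tau-})$ are non-zero.

A market has *finite jump rank* if, for every $\tau\in\mathcal S$, the space $\Omega$ is a countable union of events $\Gamma\in\mathcal F_{\tau-}$ with the following property. There are finitely many $X^1,\dots,X^d\in\mathcal X$ such that, on $\Gamma$, each $\Delta X_\tau$, $X\in\mathcal X$, is a linear combination of $\Delta X^1_\tau,\dots,\Delta X^d_\tau$ with $\mathcal F_{\tau-}$-measurable coefficients.

Both notions depend on $Q$ only through its null sets. A market in which all but finitely many assets are continuous has finite jump rank.

We use four classical facts, each under a fixed measure.

**(F1)** A non-negative supermartingale family equals $(X_\tau)$ for an optional process $X$ with left and right limits [10]. If $X$ is of class (D), then $X_t\ge X_{t+}$, and $X_t+\sum_{s<t}(X_s-X_{s+})$ is an RCLL supermartingale (Mertens; see [11, Appendix I]).

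**(F2)** Let $B$ be predictable, RCLL, of finite variation and null at $0$. There is a predictable set $D$ such that $1_D\cdot B$ and $-1_{D^c}\cdot B$ are non-decreasing. For every local martingale $L$, the process $[L,B]$ is a local martingale [16, Chapter I].

**(F3)** There is a universal constant $c$ such that every linear functional of norm at most $1$ on $\mathbf H^1$ has the form $N\mapsto E[[U,N]_T]$, where $U$ is a BMO martingale with $U_0=0$ and $|\Delta U|\le c$. The process $[U,N]$ has integrable variation [11, Chapter VII].

**(F4)** Let $\tau\in\mathcal S$ be strictly positive. The $\mathcal F_{\tau-}$-measurable variables are the variables $h_\tau$ with $h$ predictable. Hence, if $\eta$ is $\mathcal F_\tau$-measurable and $\eta1_{[\tau,T]}$ is locally integrable, then $E[|\eta|\mid\mathcal F_{\tau-}]<\infty$, and $\eta1_{[\tau,T]}$ is a local martingale if and only if $E[\eta\mid\mathcal F_{\tau-}]=0$.

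## 3. Maximal supermartingales and a necessary and sufficient condition

In this section $\mathcal P$ is arbitrary. Fix $P\in\mathcal P$. Expectations and compensators are taken under $P$.

The density process of $P'\in\mathcal P$ with respect to $P$ is $Z=\mathcal E(L)$, where $L$ is a local martingale with $L_0=0$ and $\Delta L>-1$. We call $L$ the *logarithm* of $P'$. For a semimartingale $X$, integration by parts gives
$$ZX=X_0+(Z_-X_-)\cdot L+Z_-\cdot(X+[L,X]).$$
Since $Z_-$ and $1/Z_-$ are positive and locally bounded,
$$X\text{ is a }P'\text{-local (super)martingale}\iff X+[L,X]\text{ is a }P\text{-local (super)martingale}.\tag{3.1}$$

Let $\mathcal H_P$ be the set of finite sums $\sum_j\phi^j\cdot L^j$, where the $L^j$ are logarithms of models and the $\phi^j\ge0$ are predictable with $\sum_j\phi^j=1$. This set contains $0$ and is stable under such predictable mixtures. Its elements have jumps greater than $-1$.

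Let $X$ be a $\mathcal P$-supermartingale and $L\in\mathcal H_P$. By (3.1) and linearity, $X+[L,X]$ is a local supermartingale. We denote by $A^L=A^L(X)$ the predictable RCLL increasing process for which $X+[L,X]+A^L$ is a local martingale, and put $A=A^0$. Thus $[L,X]$ has locally integrable variation, and
$$A^L=A-[L,X]^p,\qquad A^{\sum_j\phi^j\cdot L^j}=\sum_j\phi^j\cdot A^{L^j},\qquad E[A_T]\le X_0.\tag{3.2}$$
If $L$ is the logarithm of $P'$, then $A^L$ is the Doob–Meyer increasing process of $X$ under $P'$.

**Lemma 3.1.** *Let $X$ be a $\mathcal P$-supermartingale and $C$ an RCLL increasing process. Then $X+C$ is a $\mathcal P$-supermartingale if and only if, for every $L\in\mathcal H_P$, the process $(1+\Delta L)\cdot C$ is locally integrable and $((1+\Delta L)\cdot C)^p\preceq A^L(X)$.*

*Proof.* We have $X+C+[L,X+C]=X+[L,X]+(1+\Delta L)\cdot C$. Apply (3.1), and recall that a non-negative local supermartingale is a supermartingale. ∎

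**Definition 3.1.** A $\mathcal P$-supermartingale $M$ is *maximal* if $C=0$ is the only RCLL increasing process for which $M+C$ is a $\mathcal P$-supermartingale.

**Proposition 3.1.** *Every $\mathcal P$-supermartingale family has the form $S(\tau)=M_\tau-C_\tau$, with $M$ maximal and $C$ increasing.*

*Proof.* By (F1), $S(\tau)=X_\tau$ for an optional process $X$ with left and right limits. Let $\rho_k=\inf\{t:X_t>k\}\wedge T$. The stopped process $X^{\rho_k}$ is dominated by $k\vee X_{\rho_k}$, so it is of class (D) under every model. By (F1) again,
$$X^1_t=X_t+\sum_{s<t}(X_s-X_{s+})$$
is a non-negative RCLL local supermartingale under every model. It is therefore a $\mathcal P$-supermartingale.

Given $X^n$, let $\gamma_n\le S(0)$ be the supremum of $E[C_T]$ over the RCLL increasing processes $C$ such that $X^n+C$ is a $\mathcal P$-supermartingale. Choose such a process $C^n$ with $E[C^n_T]\ge\gamma_n/2$, and put $X^{n+1}=X^n+C^n$.

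Then $\sum_nE[C^n_T]\le S(0)$. Hence $\gamma_n\to0$, and $X^n$ increases a.s. uniformly to an RCLL process $M$. By monotone convergence, $M$ is a $\mathcal P$-supermartingale. Also $M-X$ is increasing.

Suppose that $M+C$ is a $\mathcal P$-supermartingale. Then so is $X^n+C$, since $M-X^n$ is increasing. Thus $E[C_T]\le\gamma_n$ for all $n$, and $C=0$. ∎

For the logarithm of a model, $1+\Delta L_t=Z_t/Z_{t-}$ is the likelihood ratio of what happens at time $t$. The next definition asks that a sequence of mixtures should not lose sight of any outcome too quickly.

**Definition 3.2.** A sequence $(L^i)_{i\ge1}$ in $\mathcal H_P$, with repetitions allowed, is *covering* if almost surely
$$\sum_{i\ge1}(1+\Delta L^i_t)=\infty\qquad\text{for all }t\in[0,T].$$

Constant sequences are covering, and so are the tails of a covering sequence.

**Theorem 3.1** (Characterization of maximality). *Let $P\in\mathcal P$. A $\mathcal P$-supermartingale $M$ is maximal if and only if there is a covering sequence $(L^i)$ in $\mathcal H_P$ such that*
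$$\sum_{i\ge1}E^P\big[A^{L^i}_T(M)\big]<\infty.\tag{3.3}$$

*Proof.* Assume (3.3), and let $M+C$ be a $\mathcal P$-supermartingale with $C$ increasing and RCLL. By Lemma 3.1,
$$E\int_0^T\sum_i(1+\Delta L^i_t)\,dC_t\le\sum_iE\big[A^{L^i}_T\big]<\infty.$$
The integrand is infinite, so $C=0$.

Conversely, let $M$ be maximal.

*Step 1. The number $\beta=\inf_{L\in\mathcal H_P}E[A^L_T]$ is zero.*

Let $L,L'\in\mathcal H_P$. By (F2) and (3.2), there is a predictable set $D$ such that $L''=1_D\cdot L+1_{D^c}\cdot L'$ satisfies $A^{L''}\preceq A^L$ and $A^{L''}\preceq A^{L'}$. So there is a minimizing sequence with $A\succeq A^{L_1}\succeq A^{L_2}\succeq\cdots$. These processes converge a.s. uniformly to a predictable RCLL increasing process $B$, with $E[B_T]=\beta$.

Fix $L\in\mathcal H_P$, and let $D$ be given by (F2) for $B-A^L$. Using the mixtures $1_D\cdot L+1_{D^c}\cdot L_n$ and letting $n\to\infty$, we get
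$$\beta\le\beta-E\big[(1_D\cdot(B-A^L))_T\big].$$
Hence $B\preceq A^L$. By (F2), $((1+\Delta L)\cdot B)^p=B$. Lemma 3.1 now shows that $M+B$ is a $\mathcal P$-supermartingale. Thus $B=0$ and $\beta=0$.

*Step 2. Let $\tau$ be a stopping time with values in $(0,T]\cup\{\infty\}$, and let $\varepsilon>0$. There are an integer $m$ and $L\in\mathcal H_P$ such that*
$$mE[A^L_T]\le\varepsilon,\qquad P\big(\tau\le T,\ m(1+\Delta L_\tau)<1\big)\le\varepsilon.\tag{3.4}$$

Consider the pairs
$$\big(E[(h\cdot A^L)_T],\ h_\tau(1+\Delta L_\tau)1_{\{\tau\le T\}}\big)$$
that belong to $\mathbb R\times L^1(\mathcal F_\tau)$, where $L\in\mathcal H_P$ and $h\ge0$ is bounded and predictable. Let $\mathcal K$ be the closed convex cone generated by these pairs and by $\mathbb R_+\times(-L^1_+(\mathcal F_\tau))$. We claim that $(0,1_{\{\tau\le T\}})\in\mathcal K$.

If not, the Hahn–Banach theorem gives $\lambda\in\mathbb R$ and $\xi\in L^\infty(\mathcal F_\tau)$ such that
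$$E[\xi y]\le\lambda a\quad\text{for }(a,y)\in\mathcal K,\qquad E[\xi1_{\{\tau\le T\}}]>0.$$
Necessarily $\xi\ge0$ and $\lambda\ge0$. Put $C=(1+\lambda)^{-1}\xi1_{[\tau,T]}$. Then
$$E\int_0^Th_t(1+\Delta L_t)\,dC_t\le E[(h\cdot A^L)_T]$$
for all the pairs above. By localization and monotone convergence, this holds for every $L\in\mathcal H_P$ and every predictable $h\ge0$. So $((1+\Delta L)\cdot C)^p\preceq A^L$. Since $C\ne0$, Lemma 3.1 contradicts maximality. This proves the claim.

Approximating $(0,2\cdot1_{\{\tau\le T\}})$, we find finitely many $h^j,L^j$ with
$$\sum_jE[(h^j\cdot A^{L^j})_T]\le\frac\varepsilon2,\qquad P\Big(\tau\le T,\ \sum_jh^j_\tau(1+\Delta L^j_\tau)<1\Big)\le\varepsilon.$$
Choose a positive integer $m\ge\sum_jh^j$. By Step 1, choose $L'$ with $mE[A^{L'}_T]\le\varepsilon/2$. Then (3.4) holds for
$$L=\sum_j\frac{h^j}m\cdot L^j+\Big(1-\sum_j\frac{h^j}m\Big)\cdot L'.$$

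*Step 3. Construction of the sequence.*

Fix $\varepsilon>0$ and choose $L^0$ with $2E[A^{L^0}_T]\le\varepsilon$. Let $\tau_1,\tau_2,\dots$ be the successive times at which $\Delta L^0<-1/2$. There are a.s. finitely many of them in $[0,T]$, and $2(1+\Delta L^0)\ge1$ at all other times.

Choose $k\ge1$ with $P(\tau_{k+1}\le T)\le\varepsilon$. Apply Step 2 to each of $\tau_1,\dots,\tau_k$, with $\varepsilon/k$ in place of $\varepsilon$. List $L^0$ twice, and list each element obtained from Step 2 with its multiplicity $m$.

Over this finite list, the sum of the $E[A^L_T]$ is at most $2\varepsilon$. With probability at least $1-2\varepsilon$, the sum of the processes $1+\Delta L$ is at least $1$ throughout $[0,T]$. Concatenate the lists for $\varepsilon=2^{-n}$, $n\ge1$. The resulting sequence satisfies (3.3), and it is covering by the Borel–Cantelli lemma. ∎

**Theorem 3.2** (Criterion). *For any non-empty class $\mathcal P$ of equivalent models, the following are equivalent.*

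1. *$\mathcal P$ has the universal decomposition property.*
2. *Every maximal $\mathcal P$-supermartingale is a local martingale under every model.*
3. *For every $P\in\mathcal P$, every covering sequence $(L^i)$ in $\mathcal H_P$ and every $\mathcal P$-supermartingale $X$,*
$$E^P[A_T(X)]\le\sum_{i\ge1}E^P\big[A^{L^i}_T(X)\big].\tag{3.5}$$

*Proof.* Assume 1, and decompose a maximal $X$ as $M-C$. By the optional section theorem, $C=M-X$ up to indistinguishability, so $C$ is RCLL. Since $X+C=M\ge0$ is a $\mathcal P$-supermartingale, $C=0$. This proves 2. Conversely, 2 implies 1 by Proposition 3.1.

Assume 2. If the right side of (3.5) is finite, then $X$ is maximal by Theorem 3.1, so the left side is zero. This proves 3.

Assume 3, and let $X$ be maximal. Apply (3.5) to the tails of the sequence given by Theorem 3.1. This yields $A(X)=0$ under every $P$, which is 2. ∎

**Remark 3.1.** Suppose that each $\mathcal H_P$ is a cone, as it is under the subspace assumption of [2]. Then $\lambda[L,X]^p\preceq A$ for all $\lambda>0$. Hence $A^L\succeq A$, and (3.5) is immediate.

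On the other hand, let $B$ be a Brownian motion and let $\mathcal P$ allow all drifts bounded by $\kappa>0$. The $\mathcal P$-supermartingale $\exp(B_t-(\frac12+\kappa)t)$ is a martingale under the drift $\kappa$, but it is not a local martingale under the drift $0$. So (3.5) fails for a constant sequence.

## 4. Existence of hedges for arbitrary collections of assets

From now on, $\mathcal X$ is a market and $\mathcal P=\mathcal M(\mathcal X)$, unless stated otherwise. Fix $P\in\mathcal P$. We write $K\perp\mathcal X$ if $K$ is a local martingale null at $0$ and $[K,X]$ is a local martingale for every $X\in\mathcal X$. This property is preserved by sums and by bounded predictable integrands. By (3.1), a measure equivalent to $P$ is a model exactly when its logarithm is orthogonal to $\mathcal X$. In particular, $L\perp\mathcal X$ for all $L\in\mathcal H_P$.

Both theorems of this section follow from one perturbation inequality.

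**Lemma 4.1.** *Let $M$ be a $\mathcal P$-supermartingale. Let $L^1,\dots,L^m\in\mathcal H_P$ with $m\ge2$, and put $V^m=\sum_{i\le m}(1+\Delta L^i)$. Let $U\perp\mathcal X$ have bounded jumps, and let $h$ be predictable with $|h|\le1$. If $V^m+h+\Delta U\ge0$ on a predictable set $D$, then*
$$1_D\cdot\big([U,M]^p-h\cdot A\big)\preceq1_D\cdot\sum_{i\le m}A^{L^i}.\tag{4.1}$$

*Proof.* The process
$$K=\frac{1_D}{m+h}\cdot\Big(U+\sum_{i\le m}L^i\Big)$$
is orthogonal to $\mathcal X$. On $D$ we have $1+\Delta K=(V^m+h+\Delta U)/(m+h)\ge0$.

For $0<\lambda<1$, the local martingale $\mathcal E(\lambda K)$ is therefore strictly positive. If $\rho$ reduces it to a martingale, then $\lambda K^\rho$ is the logarithm of a model. So $\lambda[K^\rho,M]^p\preceq A$. Letting $\rho$ run through a localizing sequence and $\lambda\uparrow1$ gives $[K,M]^p\preceq A$. Integrate $1_D(m+h)$ against both sides and use (3.2). ∎

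**Theorem 4.1** (Optional decomposition). *Let $\mathcal X$ be any market and $\mathcal P=\mathcal M(\mathcal X)$. If $M$ is a maximal $\mathcal P$-supermartingale, then $M-M_0\in\overline{\mathcal G}$. Consequently, every $\mathcal P$-supermartingale family can be written*
$$S(\tau)=S(0)+W_\tau-C_\tau,\qquad\tau\in\mathcal S,\tag{4.2}$$
*where $W\in\overline{\mathcal G}$, the process $S(0)+W$ is a $\mathcal P$-supermartingale, and $C$ is increasing.*

*Proof.* By Proposition 3.1, it suffices to prove the first assertion. Write $M=M_0+N-A$ with $N$ a local martingale. Fix $\varepsilon>0$, and let $c$ be the constant in (F3).

*Step 1. Localization.* Taking a tail in Theorem 3.1, we obtain a covering sequence with $\sum_iE[A^{L^i}_T]\le\varepsilon$.

Let $m\ge2(1+c)$. If $V^m_t<1+c$, then $\Delta L^i_t<-1/2$ for some $i\le m$. So the set $\{t:V^m_t<1+c\}$ is a.s. finite and does not contain $0$. These sets decrease to the empty set as $m\to\infty$, so they are a.s. eventually empty. We can therefore fix $m$ such that
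$$\tau=\inf\{t:V^m_t<1+c\}\quad\text{satisfies}\quad\tau>0,\quad P(\tau\le T)\le\varepsilon.$$
Choose $\rho\in\mathcal S$ with $N^\rho\in\mathbf H^1$ and $P(\rho<T)\le\varepsilon$. Put $\sigma=\rho\wedge\tau$.

*Step 2. A normed space.* Define a finite measure on the predictable $\sigma$-field by
$$\mu(D)=E[(1_D\cdot A)_T]+E\big[(1_D)_\tau1_{\{\tau\le T\}}\big].$$
Let $\mathbf B$ be the space of processes $\Psi=N'+B$ with the following properties: $N'\in\mathbf H^1$; $B$ is predictable, RCLL, null at $0$ and of integrable variation; and the measure $D\mapsto E[(1_D\cdot B)_T]$ is absolutely continuous with respect to $\mu$. Put
$$\|\Psi\|=\|N'\|_{\mathbf H^1}+E\int_0^T|dB|.$$
The space $\mathbf B$ embeds isometrically in $\mathbf H^1\times L^1(\mu)$. By (F3), every linear functional on $\mathbf B$ of norm at most $1$ has the form
$$\ell(\Psi)=E[[U,N']_T]+E[(h\cdot B)_T],$$
where $|\Delta U|\le c$ and $h$ is predictable with $|h|\le1$. By (F2), $[U,B]$ is a local martingale of integrable variation, so it has mean zero. Hence
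$$\ell(\Psi)=E[[U,\Psi]_T]+E[(h\cdot B)_T].\tag{4.3}$$

Let $\mathcal V\subset\mathbf B$ be the subspace of processes $G+\xi1_{[\tau,T]}$, with $G\in\mathcal G\cap\mathbf H^1$ and $\xi\in L^\infty(\mathcal F_\tau)$. Note that $M^\sigma-M_0\in\mathbf B$.

*Step 3. The distance from $M^\sigma-M_0$ to $\mathcal V$ is at most $\varepsilon$.* Let $\ell$ have norm at most $1$ and vanish on $\mathcal V$.

For $X\in\mathcal X$, we have $E[[U,X]_\theta]=0$ for every $\theta\in\mathcal S$ such that $X^\theta-X_0\in\mathbf H^1$. Therefore $U\perp\mathcal X$. Applying (4.3) to $\xi1_{[\tau,T]}$ gives
$$E\big[\xi(\Delta U_\tau+h_\tau)1_{\{\tau\le T\}}\big]=0\qquad\text{for all }\xi\in L^\infty(\mathcal F_\tau).$$
So $\Delta U_\tau+h_\tau=0$ on $\{\tau\le T\}$.

Before $\tau$ we have $V^m+h+\Delta U\ge0$, because $V^m\ge1+c$. At $\tau$ this expression equals $V^m_\tau\ge0$. Lemma 4.1 applies with $D=[0,\sigma]$ and gives
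$$\ell(M^\sigma-M_0)=E\big[[U,M]^p_\sigma-(h\cdot A)_\sigma\big]\le\sum_{i\le m}E[A^{L^i}_T]\le\varepsilon.$$
The Hahn–Banach theorem gives the bound on the distance.

*Step 4. Conclusion.* Choose $G$ and $\xi$ such that $\Psi=M^\sigma-M_0-G-\xi1_{[\tau,T]}$ has norm at most $2\varepsilon$. By Davis's inequality, $E[\sup_t|(k\cdot\Psi)_t|]\le c'\varepsilon$ for all predictable $k$ with $|k|\le1$, where $c'$ is universal.

On the event $\{\rho=T,\ \tau>T\}$, we have $k\cdot\Psi=k\cdot(M-M_0-G)$. This event has probability at least $1-2\varepsilon$. Hence $d(M-M_0,G)\le(c'+2)\varepsilon$. ∎

The wealth $S(0)+W$ in (4.2) is non-negative. The theorem does not assert a common lower bound for the finite portfolios that approximate it. We now give conditions under which $W$ is a local martingale.

**Theorem 4.2** (Local martingale hedges). *Suppose that the market $\mathcal X$ has finite jump rank, or that the filtration is finitely splitting. Then $\mathcal M(\mathcal X)$ has the universal decomposition property, and (4.2) holds with $W\in\overline{\mathcal G}$ a local martingale under every model.*

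*Proof.* By Theorems 3.2 and 4.1, it suffices to prove (3.5). Fix $P$, a $\mathcal P$-supermartingale $M$ and a covering sequence. Define $V^m$ as in Lemma 4.1.

Let $\tau_0=0$, and let $\tau_1,\tau_2,\dots$ be the successive times at which $V^2<1$. As before, there are a.s. finitely many of them. Fix $j\ge1$, and put
$$\sigma=\tau_{j-1}\wedge T,\qquad\tau=\tau_j\wedge T,\qquad B_m=\{V^m_\tau\ge2\}.$$
Then $\tau>0$ and $B_m\uparrow\Omega$ a.s. Moreover $V^m\ge1$ on $]\sigma,\tau[$ for $m\ge2$.

*Step 1. Up to a null set, $\Omega$ is a countable union of events $\Theta\in\mathcal F_{\tau-}$ with the following property. There are $m\ge2$ and an $\mathcal F_\tau$-measurable variable $r$ such that $|r|\le1$, $r=1$ a.s. on $\Theta\setminus B_m$, and*
$$E[r\eta\mid\mathcal F_{\tau-}]=0\quad\text{for }\eta=1,\ \eta=\Delta M_\tau\text{ and }\eta=\Delta X_\tau,\ X\in\mathcal X.\tag{4.4}$$

If the filtration is finitely splitting, take $r=0$ and $\Theta_m=\{P(B_m^c\mid\mathcal F_{\tau-})=0\}$. These events cover $\Omega$, by Definition 2.4 applied to the events $B_{m+1}\setminus B_m$.

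If the market has finite jump rank, fix $\Gamma$ and $X^1,\dots,X^d$ as in Definition 2.4. The vector
$$\zeta=(1,\Delta M_\tau,\Delta X^1_\tau,\dots,\Delta X^d_\tau)^\top$$
is conditionally integrable by (F4). Put
$$\Sigma_m=E\Big[1_{B_m}\frac{\zeta\zeta^\top}{|\zeta|}\,\Big|\,\mathcal F_{\tau-}\Big],\qquad b_m=E[1_{B_m^c}\zeta\mid\mathcal F_{\tau-}],\qquad\theta_m=\Sigma_m^+b_m,$$
where $\Sigma_m^+$ is the pseudoinverse.

We argue pointwise, using a regular conditional law of $(\zeta,(1_{B_m})_m)$. We have $b_m\to0$ and $\Sigma_m\to\Sigma=E[\zeta\zeta^\top/|\zeta|\mid\mathcal F_{\tau-}]$. Conditionally, $\zeta$ lies a.s. in the range of $\Sigma$. So this range contains $b_m$ and the range of $\Sigma_m$. Since $\Sigma$ is invertible on its range, $\Sigma_m\theta_m=b_m$ for large $m$, and $\theta_m\to0$.

The events $\Theta_m=\Gamma\cap\{\Sigma_m\theta_m=b_m,\ |\theta_m|\le1\}$, $m\ge2$, therefore cover $\Gamma$. Put
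$$r=1_{\Theta_m}\Big(1_{B_m^c}-1_{B_m}\frac{\theta_m^\top\zeta}{|\zeta|}\Big).$$
Then $|r|\le1$ and $E[r\zeta\mid\mathcal F_{\tau-}]=1_{\Theta_m}(b_m-\Sigma_m\theta_m)=0$. By the choice of $\Gamma$, this implies (4.4).

*Step 2.* For $\Theta,m,r$ as in Step 1, put $U=r1_{[\tau,T]}$. By (4.4) and (F4), $U$ is a bounded martingale, $U\perp\mathcal X$, and $[U,M]^p=0$.

Choose a predictable set $D'$ with $(1_{D'})_\tau=1_\Theta$, and let $D=D'\cap\,]\sigma,\tau]$. We check that $V^m-1+\Delta U\ge0$ on $D$. This is clear before $\tau$. At $\tau$, either $V^m_\tau\ge2$ and $r\ge-1$, or $r=1$. Lemma 4.1 with $h=-1$ gives
$$1_D\cdot A\preceq1_D\cdot\sum_{i\le m}A^{L^i}.\tag{4.5}$$

The part of $]\sigma,\tau]$ that lies outside the countably many sets $D'$ is predictable, and a.s. it does not contain $\tau$. On it, (4.5) holds with $m=2$, by Lemma 4.1 with $U=0$.

Letting $j$ vary, we have covered $]0,T]\times\Omega$, up to evanescence, by countably many predictable sets on each of which (4.5) holds for some $m$. Make these sets disjoint, sum, and take expectations. This gives (3.5). ∎

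**Remark 4.1.** For finite $\mathcal X$, the space $\overline{\mathcal G}$ consists of the vector stochastic integrals with respect to the assets [21]. Theorem 4.2 then gives the theorems of [20, 13] for non-negative processes, and their extension to irregular ones (compare [4]). For continuous assets, it gives the decomposition of [18] in the presence of an equivalent local martingale measure.

The classes with the universal decomposition property can now be identified in every finitely splitting filtration.

**Corollary 4.1.** *Let the filtration be finitely splitting, and let $\mathcal P$ be any non-empty class of equivalent models. Let $\mathcal X_{\mathcal P}$ be the set of processes that are local martingales under every $P\in\mathcal P$. Then $\mathcal P$ has the universal decomposition property if and only if $\mathcal P$ and $\mathcal M(\mathcal X_{\mathcal P})$ have the same supermartingale families.*

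*Proof.* We have $\mathcal P\subset\mathcal M(\mathcal X_{\mathcal P})$, so sufficiency follows from Theorem 4.2. Conversely, let $S=M-C\ge0$ with $M\in\mathcal X_{\mathcal P}$ and $C$ increasing. Then $M$ is a non-negative local martingale under every measure in $\mathcal M(\mathcal X_{\mathcal P})$. So $S$ is a supermartingale family under each of them. ∎

## 5. Optimal stopping, optimal models and the role of the filtration

Let $\mathcal P=\mathcal M(\mathcal X)$, let $Y$ be an admissible reward family, and define $R$ by (1.1). A model $P$ is *optimal* if $E^P[Y(\tau)]=R(0)$ for some $\tau\in\mathcal S$. A process $M$ *dominates* $Y$ if $M_\tau\ge Y(\tau)$ a.s. for all $\tau\in\mathcal S$.

**Theorem 5.1** (Superhedging). *Let $\mathcal X$ be any market and let $R(0)<\infty$.*

1. *$R(0)$ is the smallest initial value of a $\mathcal P$-supermartingale $M$ that dominates $Y$ and satisfies $M-M_0\in\overline{\mathcal G}$.*
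2. *If $\mathcal P$ has the universal decomposition property, the minimum is attained by a process that is a local martingale under every model. If in addition $Y$ is bounded and $E^{P^*}[Y(\tau^*)]=R(0)$ for some model $P^*$ and some $\tau^*\in\mathcal S$, then $E^P[Y(\tau^*)]=R(0)$ for every model $P$.*

*Proof.* The family $R$ is admissible [2, Proposition 3.1]. We check its supermartingale property.

Let $P,P'\in\mathcal P$, $v\in\mathcal S$ and $B\in\mathcal F_v$. Let $L$ be the logarithm of $P'$ with respect to $P$. The measure that switches from $P$ to $P'$ at time $v$ on $B$ has logarithm $(1_B1_{]v,T]})\cdot L$, so it is a model. It follows that the variables in (1.1) are directed upwards. It also follows that, for a given $P$,
$$R(v)=\lim_n\uparrow E^{P_n}[Y(\tau_n)\mid\mathcal F_v]$$
with $\tau_n\ge v$ and $P_n=P$ on $\mathcal F_v$. For $\sigma\le v$, monotone convergence gives
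$$E^P[R(v)\mid\mathcal F_\sigma]=\lim_nE^{P_n}[Y(\tau_n)\mid\mathcal F_\sigma]\le R(\sigma).$$

By Proposition 3.1, $R=M-C$ with $M$ maximal. Then $M_0=R(0)$, $M$ dominates $Y$, and $M-M_0\in\overline{\mathcal G}$ by Theorem 4.1. Conversely, optional sampling shows that any dominating $\mathcal P$-supermartingale starts at or above $R(0)$. This proves 1.

Under the assumption of 2, $M$ is a local martingale under every model, by Theorem 3.2. If $Y$ is bounded, $M$ is a true martingale by Remark 2.1. We have $Y(\tau^*)\le M_{\tau^*}$, with equal expectations under $P^*$. So $Y(\tau^*)=M_{\tau^*}$ a.s., and $E^P[Y(\tau^*)]=M_0$ for every $P$. ∎

We can now state the dichotomy.

**Theorem 5.2.** *The following properties of the filtration are equivalent.*

(a) *It is finitely splitting.*

(b) *For every market $\mathcal X$, the class $\mathcal M(\mathcal X)$ has the universal decomposition property.*

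(c) *In every market and for every reward with $R(0)<\infty$, the value $R(0)$ is the infimum of $M_0$ over the processes $M$ that dominate $Y$ and are local martingales under every model.*

(d) *In every market and for every bounded reward, if one model is optimal then all models are optimal.*

*If these properties fail, then for every $\varepsilon\in(0,1)$ there are a market $\mathcal X$ of countably many bounded assets and an event $F$ such that*
$$\sup_{P\in\mathcal M(\mathcal X)}P(F)\le\varepsilon,$$
*while $M_0\ge1$ for every non-negative process $M$ with $M_T\ge1_F$ that is a local martingale under every model.*

*Proof.* Theorem 4.2 shows that (a) implies (b). Theorem 5.1 shows that (b) implies (c) and (d). Suppose that (a) fails. We construct the market in the last assertion and show that it violates both (c) and (d).

*Step 1. An infinite branching.* There are $\tau\in\mathcal S$ and disjoint events $B_n\in\mathcal F_\tau$ such that
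$$\Gamma=\{Q(B_n\mid\mathcal F_{\tau-})>0\text{ for infinitely many }n\}\in\mathcal F_{\tau-}$$
has positive probability. Since $\mathcal F_0$ is trivial, $\tau>0$ a.s.

On $\Gamma$, let $n_1<n_2<\cdots$ be these indices. They are $\mathcal F_{\tau-}$-measurable. Put $\kappa=k$ on $\Gamma\cap B_{n_k}$ for $k\ge2$, and $\kappa=1$ elsewhere. Relabel the values of $\kappa$ as
$$I=\{o\}\cup\{g_1,g_2,\dots\}\cup\{b_1,b_2,\dots\}.$$
Then $\kappa$ is $\mathcal F_\tau$-measurable, and $p(s)=Q(\kappa=s\mid\mathcal F_{\tau-})>0$ on $\Gamma$ for every $s\in I$.

*Step 2. The market.* For $j\ge1$, put
$$x^j=\varepsilon1_{\{o\}}-1_{\{g_1,\dots,g_j\}}-2^j1_{\{b_j\}},\qquad X^j=1_\Gamma\,x^j(\kappa)\,1_{[\tau,T]}.$$
Let $\mathcal X=\{X^j:j\ge1\}$ and $F=\Gamma\cap\{\kappa\in\{g_1,g_2,\dots\}\}$. By (F4), a measure $P\sim Q$ is a model exactly when, on $\Gamma$, the conditional law $q$ of $\kappa$ given $\mathcal F_{\tau-}$ satisfies
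$$\sum_{k\le j}q(g_k)+2^jq(b_j)=\varepsilon q(o),\qquad j\ge1.\tag{5.1}$$
In particular, every model satisfies
$$P(F)\le\varepsilon P(\Gamma\cap\{\kappa=o\})\le\varepsilon.\tag{5.2}$$

The following finite measures on $I$ are strictly positive and solve (5.1):
$$q_0(o)=1,\qquad q_0(g_k)=\varepsilon2^{-k-1},\qquad q_0(b_j)=\varepsilon2^{-j-1}(1+2^{-j}),$$
$$q_n=q_0+\frac\varepsilon2\Big(\delta_{g_n}-\sum_{j\ge n}2^{-j}\delta_{b_j}\Big),\qquad n\ge1.$$
Let $\bar q_n$ be their normalizations. Fix a strictly positive $\mathcal F_{\tau-}$-measurable probability density $u$, and define
$$\frac{dP_n}{dQ}=u\Big(1_{\Gamma^c}+1_\Gamma\frac{\bar q_n(\kappa)}{p(\kappa)}\Big),\qquad n\ge0.$$
On $\Gamma$, the conditional law of $\kappa$ under $P_n$ is $\bar q_n$. So every $P_n$ is a model. By the choice of $u$, we can make $P_0(\Gamma)$ as close to $1$ as we wish.

*Step 3. The cost of a hedge.* Let $M\ge0$ be a local martingale under every model, with $M_T\ge1_F$. Then $M$ is a supermartingale and $F\in\mathcal F_\tau$, so $M_\tau\ge1_F$.

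The logarithm of $P_n$ with respect to $P_0$ is $\eta_n1_{[\tau,T]}$, where
$$\eta_n=1_\Gamma\Big(\frac{\bar q_n(\kappa)}{\bar q_0(\kappa)}-1\Big).$$
This variable is bounded and has conditional mean zero under $P_0$. By (3.1) and (F4), $E^{P_0}[\eta_n\Delta M_\tau\mid\mathcal F_{\tau-}]=0$. Since $M_{\tau-}$ is $\mathcal F_{\tau-}$-measurable,
$$E^{P_0}[\eta_nM_\tau\mid\mathcal F_{\tau-}]=0.\tag{5.3}$$

On $\Gamma$, put
$$z=E^{P_0}[M_\tau\mid\mathcal F_{\tau-}],\qquad f(s)=\frac{E^{P_0}[M_\tau1_{\{\kappa=s\}}\mid\mathcal F_{\tau-}]}{\bar q_0(s)}.$$
By (5.3), $\int(f-z)\,dq_n=0$ for all $n\ge0$. Subtracting the equation for $n=0$ gives
$$f(g_n)-z=\sum_{j\ge n}2^{-j}\big(f(b_j)-z\big).$$
The series converges absolutely, because $f$ is $q_0$-integrable and $q_0(b_j)\ge\varepsilon2^{-j-1}$. Hence $f(g_n)\to z$.

Since $f(g_n)\ge1$, we obtain $z\ge1$ on $\Gamma$. Therefore $M_0\ge E^{P_0}[M_\tau]\ge P_0(\Gamma)$. Varying $u$ gives $M_0\ge1$. Together with (5.2), this proves the last assertion. It also shows that (c) fails for the reward $Y(\sigma)=1_F1_{\{\sigma=T\}}$.

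*Step 4. Optimal models.* Consider the bounded non-negative reward
$$Y(\sigma)=\big(\varepsilon+1_F-\varepsilon1_{\Gamma\cap\{\kappa=o\}}\big)1_{\{\sigma=T\}}.$$
Stopping at $T$ is best under every model, and $R(0)\le\varepsilon$ by (5.2). Since $\sum_kq_1(g_k)=\varepsilon q_1(o)$, the model $P_1$ attains $\varepsilon$. Since $\sum_kq_0(g_k)=\varepsilon q_0(o)/2$, the model $P_0$ does not. So (d) fails. ∎

**Remark 5.1.** In this market, $-X^j$ converges in the Émery topology to
$$W=\big(1_F-\varepsilon1_{\Gamma\cap\{\kappa=o\}}\big)1_{[\tau,T]}.$$
The wealth $\varepsilon+W$ superhedges $1_F$, in agreement with Theorem 5.1. It is a martingale under $P_1$, but it is not a local martingale under $P_0$. By Step 3, the word "supermartingale" in Theorem 4.1 cannot in general be replaced by "local martingale".

For Lévy filtrations, the dichotomy can be read from the Lévy measure.

**Corollary 5.1.** *Let $\mathbb F$ be the augmented filtration of an $\mathbb R^d$-valued Lévy process $\Xi$ with Lévy measure $\nu$. Properties (a)–(d) hold if and only if $\nu$ is purely atomic and the masses of its atoms are bounded away from zero. This includes the case $\nu=0$.*

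*Proof.* Suppose that the condition on $\nu$ fails. Then there are disjoint Borel sets $E_n$ of positive measure whose union $E$ has finite measure. Let $\tau$ be the minimum of $T$ and the first time at which $\Delta\Xi\in E$. By the compensation formula,
$$Q(\Delta\Xi_\tau\in E_n\mid\mathcal F_{\tau-})=\nu(E_n)/\nu(E)>0\quad\text{on }\{\tau<T\}.$$
So (a) fails.

Suppose now that the condition holds. Let $y_1,y_2,\dots$ be the atoms, put $y_0=0$, and fix $\tau\in\mathcal S$. We may assume $\tau>0$. By the martingale representation theorem [16, Chapter III], the jumps of a square-integrable martingale have the form $w_t(\Delta\Xi_t)$. Here $w$ is predictable, $w_t(0)=0$, and $E\int_0^T\!\int w_t^2\,d\nu\,dt<\infty$.

First apply this to the compensated version of $1_{\{\Delta\Xi_\tau\ne0\}}1_{[\tau,T]}$, whose compensator is continuous. We get $w_\tau(\Delta\Xi_\tau)=1$ on $\{\Delta\Xi_\tau\ne0\}$. Since the masses are bounded below, the predictable set $D=\{\sum_kw(y_k)^2=\infty\}$ is $dt\otimes Q$-null. It therefore a.s. contains no jump time of $\Xi$. Put
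$$\Theta_0=\Omega,\qquad\Theta_k=\{w_\tau(y_k)=1,\ (1_D)_\tau=0\},\quad k\ge1.$$
Then $\Theta_k\in\mathcal F_{\tau-}$ and $\{\Delta\Xi_\tau=y_k\}\subset\Theta_k$ a.s. Each $\omega$ lies in only finitely many of the $\Theta_k$.

Next let $B_n\in\mathcal F_\tau$ be disjoint, and apply the representation to the martingales $Q(B_n\mid\mathcal F_t)$. It gives events $\Gamma_{n,k}\in\mathcal F_{\tau-}$ that coincide with $B_n$ on $\{\Delta\Xi_\tau=y_k\}$. For each $k$, we may take them disjoint in $n$. Up to a null set, $B_n$ is contained in the $\mathcal F_{\tau-}$-measurable event $\bigcup_k(\Theta_k\cap\Gamma_{n,k})$. Each $\omega$ lies in only finitely many of these events. This proves (a). ∎
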